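\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\bm X}
\newcommand{\bM}{\bm M}
\newcommand{\bY}{\bm Y}
\newcommand{\be}{\bm e}
\newcommand{\beps}{\bm\varepsilon}

\begin{document}

\begin{center}
{\large\bf TOTAL EFFECT IS NEEDED FOR OPTIMAL TESTING\\[2pt]
UNDER FULL OR COMPLEMENTARY MEDIATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract}. Whether the total effect of $X$ on $Y$ has a role in establishing mediation through $M$ is an old question. Requiring a significant total effect is known to be redundant or harmful, and the best available tests of the indirect effect $ab$ discard it. Discarding it turns out to waste information. This study 1) gives a finite-sample test of $ab=0$, valid whatever the direct effect, in which the total effect divides the level between the two tails of the test of $b$; 2) proves, for every sample size, that it is the unique uniformly most powerful invariant stepwise test under full mediation, and that it finds complementary mediation with the correct signs strictly more often than the joint significance test; 3) proves that every asymptotically valid invariant test that ignores the total effect is asymptotically dominated over these two types, and that any such gain must be paid for under competitive mediation; 4) extends the gain to natural indirect effects and to multivariate outcomes, where the required sample size can fall by an arbitrarily large factor.
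\end{quotation}

\section{Introduction}

Mediation analysis asks whether an independent variable $X$ acts on a dependent variable $Y$ through a mediator $M$. The \textit{causal-steps} procedure of Baron and Kenny (1986) first tests the \textit{total effect} ($c$), and stops if it is not significant. Jiang et al.\ (2021) proved that this test is superfluous for complementary mediation. Han et al.\ (2023) proved that it can overturn a significant indirect path in the other two types, including ``full'' mediation. They recommended dropping the test, and challenged its defenders to show any benefit.

These results concern one use of the total effect, as an extra hurdle. A hurdle can only shrink a rejection region, so they leave the underlying question open: does the total effect carry information about the presence of mediation? Current practice assumes that it does not. The Sobel, joint significance and bootstrap tests make no use of it, and neither do the recent optimal tests.

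This study shows that the total effect does carry such information. It has four tasks. 1) Construct a valid test in which the total effect points to a direction instead of acting as a hurdle. 2) Prove that, in finite samples, the test is uniformly most powerful among invariant stepwise tests under full mediation, and also gains under complementary mediation. 3) Prove that no invariant test ignoring the total effect can match the gain in large samples, and identify its price. 4) Carry the gain to nonparametric models and to several outcomes.

\section{Debate on the Role of the Total Effect}

We work with the classic model
\begin{align}
M&=i_M+aX+\varepsilon_M,\label{eq:M}\\
Y&=i_Y+bM+dX+\varepsilon_Y,\label{eq:Y}
\end{align}
with independent errors $\varepsilon_M\sim N(0,\sigma_M^2)$ and $\varepsilon_Y\sim N(0,\sigma_Y^2)$. There are $n\ge4$ independent observations, the vector $\bX$ is fixed and not constant, and all seven parameters are unknown. The total effect is $c=ab+d$.

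Applying the typology of Zhao, Lynch and Chen (2010) to the parameters, we call mediation \textit{full} if $ab\neq0$ and $d=0$, \textit{complementary} if $abd>0$, and \textit{competitive} if $abd<0$. To \textit{establish mediation} is to reject $H_0:ab=0$, with $d$ unrestricted, at a level $\alpha\in(0,1/2)$. The relevant work falls into three groups.

\textit{1) Total effect as a hurdle.} Baron and Kenny (1986) required a significant $c$. Hayes (2009) and Zhao, Lynch and Chen (2010) argued against the requirement, and Jiang et al.\ (2021) and Han et al.\ (2023) supplied proofs by comparing rejection regions.

\textit{2) Total effect as irrelevant.} The joint significance test rejects when the $t$-statistics $t_a$ and $t_b$ are both significant (MacKinnon et al., 2002). It was improved by van Garderen and van Giersbergen (2020), whose test is close to a power envelope, by Miles and Chambaz (2021), who found a minimax optimal test, and by Hillier, van Garderen and van Giersbergen (2024). All three first reduce the data to $(t_a,t_b)$. Their gains lie near $a=b=0$ and vanish when either path is strong. The gains below arise outside this reduction, so the earlier envelopes do not bound them.

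\textit{3) Directed tests in regression.} Splitting the level unequally between two tails goes back at least to Pratt (1963). Hoff and Yu (2019) and Hoff (2022) choose the split from independent data through a fitted prior. Sengupta and Janson (2024) choose it by the lasso, conditionally on the null sufficient statistic, and L\"auter (1996) used data-chosen directions in exact multivariate tests. We borrow this idea. Our $p$-value for $b$ has the form of Hoff's, and its uncapped version is the $\ell$-test of Sengupta and Janson at an infinite penalty on the slopes. What is new, to our knowledge, is the prior-free uniform optimality, the finite-sample dominance, and their consequences for mediation.

Section 3 constructs the test. Sections 4 and 5 treat full and complementary mediation, Section 6 treats tests that ignore the total effect, and Section 7 leaves the classic model. Sections 8 and 9 illustrate and discuss the findings. Proofs not given in the text are in the Supplementary Material.

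\section{A Geometric Perspective on Using the Total Effect}

\subsection{Classes of Procedures for Establishing Mediation}

A test $\varphi$ is a function of the data with values in $[0,1]$, the probability of rejecting $H_0$. Let $p_a,p_b$ be the usual two-sided $p$-values, and let $\cR_a=\{p_a<\alpha\}$. We call $\varphi$
\begin{itemize}
\item \textit{invariant} if it is unchanged by reverse coding of the outcome, $Y\mapsto g-Y$, for every constant $g$;
\item \textit{blind} to the total effect if it is invariant and also unchanged by $Y\mapsto Y+gX$ for every $g$;
\item \textit{stepwise} if $\varphi\le 1_{\cR_a}\varphi_b$ for some exact test $\varphi_b$ of $b=0$. Here exact means that $E(\varphi_b\mid\bM)=\alpha$ for all $i_Y,d,\sigma_Y$ when $b=0$.
\end{itemize}
A stepwise test requires a significant $a$ and a significant $b$, and may impose any further hurdles. The joint significance and causal-steps tests are invariant and stepwise. So is the Sobel test with the $t_{n-3}$ critical value, because its statistic is at most $\min(|t_a|,|t_b|)$ in absolute value.

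The map $Y\mapsto Y+gX$ moves $\hat c$ to any value while fixing $\hat a$, $\hat b$, their standard errors and their bootstrap replicates. Hence the Sobel test, the usual bootstrap tests of $ab$, and the tests in group 2 above are all blind.

\subsection{Transforming the Observed Data}

We use the coordinates of Jiang et al.\ (2021). Let $\be_1,\be_2,\be_3$ be the Gram--Schmidt orthonormalization of $\bm 1,\bX,\bM$, and let $x_j,m_j,y_j$ be the coordinates of $\bX,\bM,\bY$ along $\be_j$. Then $x_2>0$ and $m_3>0$ almost surely, and
\[
\hat a=m_2/x_2,\qquad \hat b=y_3/m_3,\qquad \hat c=y_2/x_2,\qquad \hat d=\hat c-\hat a\hat b.
\]
Let $w^2$ be the residual sum of squares from regressing $Y$ on $X$ alone, and let $t_c$ be the $t$-statistic of that regression. Define
\begin{equation}\label{eq:us}
u=\frac{y_3}{w}=\frac{t_b}{(n-3+t_b^2)^{1/2}},\qquad
s=\frac{m_2y_2}{m_3w}=\frac{t_at_c}{n-2}.
\end{equation}
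Here $u$ is the partial correlation of $M$ and $Y$ given $X$. The sign of $s$ is the sign that $\hat b$ must have for the indirect path to agree with the total effect. The sum $u+s$ is a positive multiple of the simple covariance of $M$ and $Y$.

Let $f(u)\propto(1-u^2)^{(n-5)/2}$ be the null density of $u$ on $(-1,1)$, and let $G(x)=\int_x^\infty f$.

\begin{lemma}\label{lem:h}
For each real $t$, the equation $G(h)+G(h+2t)=\alpha$ has a unique solution $h(t)$. The function $h$ is positive and nonincreasing, and $h(-t)=h(t)+2t$. For $t>0$ we have $h(t)<h(0)<h(-t)$.
\end{lemma}

Given $\bM$, let $P_0$ be the law $N\{E(y_1\mid\bM)\be_1,\sigma_Y^2I\}$ for $\bY$. It is one of the laws with $b=d=0$. Write $E_0$ for its expectation, and put
\[
T=(y_1,y_2,w),\qquad \kappa=\frac{bm_3w}{\sigma_Y^2},\qquad
\eta=\kappa s+\frac{dx_2y_2}{\sigma_Y^2}.
\]

\begin{lemma}\label{lem:lik}
Condition on $\bM$.

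(i) If $b=0$, then $u$ has density $f$ and is independent of $T$. Every stepwise test satisfies $E_0(\varphi\mid T)\le\alpha 1_{\cR_a}$.

(ii) In general, the law of $\bY$ has density $K\exp(\kappa u+\eta)$ with respect to $P_0$, where $K>0$ does not depend on $\bY$. Every invariant test satisfies
\[
E(\varphi\mid\bM)=K\,E_0\{\varphi\cosh(\kappa u+\eta)\}.
\]
\end{lemma}

\subsection{The Tilted Test Is Valid Whatever the Direct Effect}

Fix a cap $\tau\in[0,\infty]$, put $\tau_n=\tau/\sqrt n$, and let $\tilde s$ be $s$ truncated to $[-\tau_n,\tau_n]$. The \textit{tilted test} has rejection region
\begin{equation}\label{eq:test}
\cR_\tau=\cR_a\cap\{u>h(\tilde s)\ \text{ or }\ u<-h(-\tilde s)\}.
\end{equation}
The second condition says that $|u+\tilde s|>h(\tilde s)+\tilde s$. So the test rejects when $\max(p_a,p^*)<\alpha$, where
\begin{equation}\label{eq:p}
p^*=G(|u+\tilde s|-\tilde s)+G(|u+\tilde s|+\tilde s).
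\end{equation}
Only $n,t_a,t_b,t_c$ and a $t$-table are needed. The region $\cR_0$ is the joint significance test.

For $\tau<\infty$, the region $\cR_\tau$ contains the \textit{safeguard region}
\begin{equation}\label{eq:safe}
\cR_a\cap\{|u|>h(-\tau_n)\}.
\end{equation}
Thus the total effect cannot veto a sufficiently significant indirect path. Since $h(-\tau_n)\le h(0)+2\tau_n=O(n^{-1/2})$, a capped test is consistent whenever $ab\ne0$ and $x_2\to\infty$. For $\tau=\infty$ we take the safeguard region to be empty.

When $ab\neq0$, let $\cE=\{a\hat a>0,\ b\hat b>0\}$ be the event that both estimated signs are correct.

\begin{theorem}\label{thm:valid}
For every $\tau$, the tilted test is invariant and stepwise. Whatever the value of $d$, we have $P(\cR_\tau)\le\alpha$ if $ab=0$, and $P(\cR_\tau\setminus\cE)\le\alpha$ if $ab\ne0$.
\end{theorem}

\section{Total Effect Yields a Uniformly Most Powerful Test under Full Mediation}

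Suppose that mediation is full, so that $\kappa\ne0$ and $\eta=\kappa s$. Let $\varphi$ be an invariant stepwise test that equals one on the safeguard region, and let $\varphi^*=1_{\cR_\tau}$. Both vanish outside $\cR_a$. For $\bM\in\cR_a$, Lemma \ref{lem:lik} gives
\begin{equation}\label{eq:diff}
E(\varphi^*-\varphi\mid\bM)=K\,E_0\{(\varphi^*-\varphi)L\},\qquad L=\cosh\{\kappa(u+s)\}.
\end{equation}
Given $T$, the weight $L$ orders the sample points by $|u+s|$, and this ordering involves no unknown parameter. That is why one test can be best at all parameter values.

Fix $T$ with $s>0$; the case $s<0$ is its mirror image. Put $t=\tilde s\le s$ and $L^*=\cosh\{\kappa(h(t)+s)\}$. We claim that
\begin{equation}\label{eq:np}
(\varphi^*-\varphi)(L-L^*)\ge0 .
\end{equation}
There are three ranges of $u$.
\begin{itemize}
\item If $u>h(t)$, then $\varphi^*=1$ and $L>L^*$.
\item If $-h(t)-2t\le u\le h(t)$, then $\varphi^*=0$. Since $t\le s$, we have $|u+s|\le h(t)+s$, so $L\le L^*$.
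\item If $u<-h(t)-2t$, then $\varphi^*=1$. When $t=s$, we have $L>L^*$. When $t<s$, we have $t=\tau_n$, so the data lie in the safeguard region and $\varphi=1$.
\end{itemize}
This proves \eqref{eq:np}. By Lemma \ref{lem:lik}(i),
\[
E_0\{(\varphi^*-\varphi)L\mid T\}\ \ge\ L^*\{\alpha-E_0(\varphi\mid T)\}\ \ge\ 0 .
\]
Because $L\neq L^*$ almost surely, the first inequality is strict unless $\varphi=\varphi^*$ almost surely given $T$. Averaging over $T$ and $\bM$ in \eqref{eq:diff} proves our main result.

\begin{theorem}\label{thm:ump}
Let $n\ge4$, $ab\neq0$ and $d=0$. Every invariant stepwise test $\varphi$ satisfies
\[
E\varphi\le P(\cR_\infty),
\]
with equality only if $\varphi=1_{\cR_\infty}$ almost surely. For $0<\tau<\infty$, the same statement holds for $\cR_\tau$ among the invariant stepwise tests that equal one on \eqref{eq:safe}.
\end{theorem}

The joint significance test belongs to each of these classes, and by Lemma \ref{lem:h} it differs from $\cR_\tau$ with positive probability. Hence every tilted test with $\tau>0$ is strictly more powerful than the joint significance test, and so than the causal steps, at every full-mediation parameter.

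\section{Total Effect Helps under Complementary Mediation}

A complementary direct effect pushes $\hat c$ further in the direction of $ab$, so the tilt points the right way more often. We measure power first by the probability of establishing mediation with the correct signs.

\begin{theorem}\label{thm:comp}
Let $n\ge4$ and $\tau\in(0,\infty]$. If $ab\ne0$ and $abd\ge0$, then
\[
P(\cR_\tau\cap\cE)>P(\cR_0\cap\cE).
\]
Moreover, $P(\cR_\tau\mid\bM)>P(\cR_0\mid\bM)$ for every $\bM\in\cR_a$ with $a\hat a>0$. In particular,
\begin{equation}\label{eq:undirected}
P(\cR_\tau)>P(\cR_0)-\Phi(-|a|x_2/\sigma_M).
\end{equation}
\end{theorem}

The tilted test improves only the step for $b$. Under full mediation this is natural, since the likelihood ratio of $(a,b,0)$ to $(0,b,0)$ does not involve $Y$. With a strong complementary direct effect, both steps can be improved. The next result uses the event $\hat a\hat b\hat d>0$, which Han et al.\ (2023) call directionally complementary.

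\begin{theorem}\label{thm:half}
Let $\cR_+=\{\hat a\hat b\hat d>0,\ \max(p_a,p_b)<2\alpha\}$. If $n\geq4$ and $ab=0$, then $P(\cR_+)\le\alpha$ for every $d$.
\end{theorem}

An investigator who commits in advance to claiming only directionally complementary mediation may therefore halve both $p$-values. One-sided critical values are known to suffice when the sign of $ab$ is specified beforehand (see Miller, Molinari and Stoye, 2024). Here the data choose that sign. Unlike the tilted test, $\cR_+$ loses power when $d$ is near zero, because the sign of $\hat d$ is then uninformative.

\section{Tests That Ignore the Total Effect Are Dominated}

We now drop the restriction to stepwise tests. Suppose that $x_2^2/n\to\sigma_X^2>0$. Fix $a\neq0$, the intercepts and the variances, and consider the local alternatives
\begin{equation}\label{eq:local}
b=\frac{\mu\sigma_Y}{\sigma_M\sqrt n},\qquad c=\lambda ab,\qquad \mu\ne0 .
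\end{equation}
Mediation is full if $\lambda=1$, complementary if $\lambda>1$, and competitive if $\lambda<1$. The strength of the first path is $r=|a|\sigma_X/\sigma_M$.

Let $z_\alpha$ be the upper $\alpha$-quantile of $N(0,1)$. The powers of the two-sided normal test and the correctly directed one-sided test are
\[
\pi_2(\mu)=\Phi(\mu-z_{\alpha/2})+\Phi(-\mu-z_{\alpha/2}),\qquad
\pi_1(\mu)=\Phi(|\mu|-z_\alpha).
\]
Define $H$ as we defined $h$, with the normal tail in place of $G$. For independent $U\sim N(\mu,1)$ and $S\sim N(\lambda r^2\mu,r^2)$, with $\tilde S$ the truncation of $S$ to $[-\tau,\tau]$, put
\begin{equation}\label{eq:pi}
\Pi_\tau(\mu,\lambda)=P\{U>H(\tilde S)\ \text{ or }\ U<-H(-\tilde S)\}.
\end{equation}

\begin{theorem}\label{thm:blind}
Let $\tau\in(0,\infty]$.

(i) Along \eqref{eq:local}, $P(\cR_\tau)\to\Pi_\tau(\mu,\lambda)$. For $\lambda\ge1$ we have $\Pi_\tau(\mu,\lambda)>\pi_2(\mu)$, and $\Pi_\infty(\mu,\lambda)\to\pi_1(\mu)$ as $\lambda\to\infty$ or $r\to\infty$.

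(ii) Let $\psi_n$ be blind tests with $\limsup E\psi_n\le\alpha$ at $b=d=0$. Then $\limsup E\psi_n\le\pi_2(\mu)$ along \eqref{eq:local}, for every $\lambda$.

(iii) Let $\psi_n$ be blind tests with $\limsup_n\sup_{ab=0}E\psi_n\le\alpha$. There are tests $\psi_n^*$ that satisfy the same size condition, have limiting power $\Pi_\tau(\mu,\lambda)$ along \eqref{eq:local}, and satisfy
\[
\liminf_{n\to\infty}\ \inf_{ab\neq0,\ abd\ge0}\ (E\psi^*_n-E\psi_n)\ \ge\ 0 .
\]

(iv) Let $\varphi_n$ be invariant tests with $\limsup E\varphi_n\le\alpha$ at $b=d=0$. If $\liminf E\varphi_n>\pi_2(\mu)$ at some $(\mu,\lambda)$, then $\limsup E\varphi_n<\pi_2(\mu')$ at $(\mu',0)$ for every $\mu'\ne0$.
\end{theorem}

Parts (i) and (ii) show that no refinement of the Sobel or bootstrap test that stays blind can reach the power of the tilted test. Part (iii) shows that the gain can be added to any valid blind test without giving up that test's advantages near $a=b=0$. Its supremum and infimum run over all seven parameters. Part (iv) gives the price: any invariant test that gains must lose power when the direct and indirect effects cancel exactly.

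\section{Total Effect Helps beyond the Classic Model}

\subsection{Natural Indirect Effects}

Suppose that we observe i.i.d.\ copies of $(C,X,M,Y)$, with covariates $C$ and a binary treatment $X$, under the usual ignorability and positivity conditions. Let $\theta=E\{Y(1,M(1))-Y(1,M(0))\}$ be the natural indirect effect and $c$ the average total effect.

Let $P$ be any law under which $Y$ is independent of $M$ given $(X,C)$, so that $\theta(P)=0$. Suppose that $\hat\theta$ and $\hat c$ are asymptotically linear at $P$ with the nonparametric efficient influence functions (Tchetgen Tchetgen and Shpitser, 2012). Suppose also that their asymptotic variances $\sigma_\theta^2,\sigma_c^2\in(0,\infty)$ are consistently estimated. Apply the rejection rule in \eqref{eq:pi}, with $\tau\in(0,\infty]$, to
\[
U_n=\sqrt n\,\hat\theta/\hat\sigma_\theta,\qquad
S_n=\sqrt n\,\hat\sigma_\theta\,\hat c/\hat\sigma_c^2 .
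\]
A \textit{local sequence} $P_n$ is the point at parameter $n^{-1/2}$ on a path through $P$ that is differentiable in quadratic mean, and along which the derivatives of $\theta$ and $c$ are given by these influence functions.

\begin{theorem}\label{thm:np}
Let $P_n$ be a local sequence with $\sqrt n\,\theta(P_n)/\sigma_\theta\to\mu$.

(i) If $\mu=0$, the rejection probability tends to $\alpha$, whatever the total effect.

(ii) If $\mu\ne0$ and $\theta(P_n)\{c(P_n)-\theta(P_n)\}\ge0$, the limiting power strictly exceeds $\pi_2(\mu)$, the power of the efficient Wald test. If also $c(P)\ne0$ and $\tau=\infty$, it equals $\pi_1(\mu)$.
\end{theorem}

\subsection{Several Outcomes}

With one outcome, the total effect can reveal only a sign. With several, it can reveal a direction. Let $Y,b,d$ in \eqref{eq:Y} be $k$-dimensional, with $\varepsilon_Y\sim N(0,\Sigma)$, $\Sigma$ unknown and $n\ge k+3$. The null hypothesis is that $a=0$ or $b=0$. Invariant now means unchanged by all nonsingular affine transformations of $Y$. Blind and stepwise tests are defined as before.

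Let $R^2$ be the squared multiple correlation of $M$ with the $k$ outcomes. Let $\cR^{(k)}$ be the event that $p_a<\alpha$ and that $R^2$ exceeds its upper $\alpha$-quantile under $b=0$. The quantile is conditional on $\bM$ and on the coefficients and residual covariance of the regression of $Y$ on $X$. For $k=1$ this region is $\cR_\infty$.

\begin{theorem}\label{thm:multi}
Let $a\ne0$, $b\neq0$ and $d=0$.

(i) The test $\cR^{(k)}$ is uniformly most powerful among invariant stepwise tests.

(ii) In the setting of Section 6, let $\sqrt n\,\sigma_M\Sigma^{-1/2}b=\mu$ with $\|\mu\|^2=\gamma\sqrt{2k}$. As $n\to\infty$ and then $k\to\infty$,
\[
P(\cR^{(k)})\to\Phi\big(\gamma\sqrt{1+2r^2}-z_\alpha\big).
\]
Blind tests with asymptotic level $\alpha$ at $b=d=0$ have limiting power at most $\Phi(\gamma-z_\alpha)$.
\end{theorem}

For a given effect, $\gamma$ is proportional to $n$. In this limit a blind test therefore needs at least $\sqrt{1+2r^2}$ times as many observations, and the factor is unbounded in $r$.

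\section{Numerical Illustrations}

Table \ref{tab:power} evaluates \eqref{eq:pi} by numerical integration. Here $\rho=r/(1+r^2)^{1/2}$ is the absolute correlation of $X$ and $M$. As the direct effect grows, the power approaches $\pi_1(\mu)$. At level $.05$ and power $.80$, that limit corresponds to $21\%$ fewer observations.

\begin{table}[h]
\centering
\caption{Limiting power of the uncapped tilted test, $\alpha=.05$, $\mu=2.8$.}
\label{tab:power}
\smallskip
\begin{tabular}{|c|c|ccc|}
\hline
 & Bound for & Full & Complementary & Competitive\\
$\rho$ & blind tests & ($\lambda=1$) & ($\lambda=2$) & ($\lambda=0$)\\
\hline
.3 & .80 & .83 & .86 & .76\\
.5 & .80 & .86 & .88 & .71\\
\hline
\end{tabular}
\end{table}

As a hypothetical example, take $n=100$, $t_a=5$, $t_b=1.8$ and $t_c=1.5$. The causal steps stop at the total effect, whose $p$-value is $.14$. The joint significance test fails too, with $p_b=.075$. From \eqref{eq:us}, $u=.180$ and $s=.077$. Formula \eqref{eq:p} gives $p^*=.038$ without a cap and $p^*=.040$ with $\tau=0.5$. A total effect that is not itself significant has supplied the evidence needed to establish mediation.

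\section{Conclusions and Discussions}

\subsection{Main Findings}

The total effect carries information about mediation. Under full mediation, the best invariant stepwise test is unique and depends on $t_c$. The gain extends to complementary mediation, and no blind test can reproduce it in large samples. These findings agree with Han et al.\ (2023) that the total effect should not be a hurdle, and they answer the request for evidence of a benefit.

\subsection{Implications}

The causal steps rest on an expectation that the direct effect does not oppose the indirect one. The tilted test turns that expectation into power, and keeps its level when the expectation is wrong. The cap should be chosen before seeing the data. With $\tau=0.5$ and $\alpha=.05$, the large-sample critical value for $|t_b|$ ranges from $1.68$, when the total effect agrees with the indirect path, to $2.68$, when it disagrees. Investigators who expect competitive mediation should keep $\tau=0$.

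\subsection{Future Research}

The finite-sample results assume normal errors, and their optimality is within the invariant stepwise class. Part (iii) of Theorem \ref{thm:blind} is asymptotic, and we do not know whether it has an exact analogue for every $n$. Finally, all the tests here concern $ab=0$. None of them certifies that $d=0$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Baron, R. M. and Kenny, D. A. (1986). The moderator--mediator variable distinction in social psychological research. \textit{J. Pers. Soc. Psychol.} 51, 1173--1182.
\item Han, T., Zhang, L., Zhao, X. and Deng, K. (2023). Total-effect test may erroneously reject so-called ``full'' or ``complete'' mediation. arXiv:2309.08910.
\item Hayes, A. F. (2009). Beyond Baron and Kenny. \textit{Commun. Monogr.} 76, 408--420.
\item Hillier, G., van Garderen, K. J. and van Giersbergen, N. (2024). Improved tests for mediation. arXiv:2403.02144.
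\item Hoff, P. D. (2022). Smaller $p$-values via indirect information. \textit{J. Amer. Statist. Assoc.} 117, 1254--1269.
\item Hoff, P. D. and Yu, C. (2019). Exact adaptive confidence intervals for linear regression coefficients. \textit{Electron. J. Stat.} 13, 94--119.
\item Jiang, Y., Zhao, X., Zhu, L., Liu, J. S. and Deng, K. (2021). Total-effect test is superfluous for establishing complementary mediation. \textit{Statist. Sinica} 31. doi:10.5705/ss.202019.0150.
\item L\"auter, J. (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. \textit{Biometrics} 52, 964--970.
\item Lehmann, E. L. and Romano, J. P. (2005). \textit{Testing Statistical Hypotheses}, 3rd ed. Springer.
\item MacKinnon, D. P., Lockwood, C. M., Hoffman, J. M., West, S. G. and Sheets, V. (2002). A comparison of methods to test mediation and other intervening variable effects. \textit{Psychol. Methods} 7, 83--104.
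\item Miles, C. H. and Chambaz, A. (2021). Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575.
\item Miller, D. L., Molinari, F. and Stoye, J. (2024). Testing sign congruence between two parameters. arXiv:2405.11759.
\item Pratt, J. W. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. \textit{Ann. Math. Statist.} 34, 574--586.
\item Sengupta, S. and Janson, L. (2024). The $\ell$-test: leveraging sparsity in the Gaussian linear model for improved inference. arXiv:2406.18390.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \textit{Bell Syst. Tech. J.} 41, 463--501.
\item Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. \textit{Ann. Statist.} 40, 1816--1845.
\item van Garderen, K. J. and van Giersbergen, N. (2020). A nearly similar powerful test for mediation. arXiv:2012.11342.
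\item Zhao, X., Lynch, J. G. and Chen, Q. (2010). Reconsidering Baron and Kenny. \textit{J. Consum. Res.} 37, 197--206.
\end{list}}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Technical Proofs}

\subsection{Proof of Lemma \ref{lem:h}}

The function $x\mapsto G(x)+G(x+2t)$ is continuous and falls from $2$ to $0$. It is strictly decreasing wherever its value is in $(0,1)$, since one of its terms is then in $(0,1)$. So $h(t)$ exists and is unique. It is positive because $G\{h(t)\}\le\alpha<G(0)$, and nonincreasing because the function is nonincreasing in $t$.

Substitution shows that $h(t)+2t$ solves the equation for $-t$. Hence
\begin{equation}\label{eq:split}
G\{h(t)\}+G\{h(-t)\}=\alpha=2G\{h(0)\}.
\end{equation}
For $t>0$ we have $h(t)<h(-t)$. As $G$ is strictly decreasing near $h(0)\in(0,1)$, these two points must lie strictly on opposite sides of $h(0)$.

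\subsection{Proof of Lemma \ref{lem:lik}}

(i) If $b=0$, the residual of $\bY$ on $(\bm1,\bX)$ is a centered spherical normal vector of dimension $n-2$, independent of $(y_1,y_2)$. Its direction is uniform and independent of its length $w$, and $u$ is one coordinate of that direction. This gives the density and the independence.

The laws with $b=0$ form a full-rank exponential family with complete sufficient statistic $T$. So an exact test has $E_0(\varphi_b\mid T)=\alpha$ almost surely (Lehmann and Romano, 2005, Section 4.3).

(ii) The conditional mean of $\bY$ is $E(y_1\mid\bM)\be_1+(bm_2+dx_2)\be_2+bm_3\be_3$. The likelihood ratio is therefore proportional to
\[
\exp[\{bm_3y_3+(bm_2+dx_2)y_2\}/\sigma_Y^2]=\exp(\kappa u+\eta).
\]
The reflection $\bY\mapsto2y_1\be_1-\bY$ preserves $P_0$, $\kappa$ and every invariant test, and it reverses the signs of $u$ and $\eta$. Averaging over it gives the hyperbolic cosine.

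\subsection{Proof of Theorem \ref{thm:valid}}

Reverse coding sends $(u,s)$ to $(-u,-s)$, which preserves \eqref{eq:test}. Given $\bM$, the tilt $\tilde s$ is a function of $T$. If $b=0$, the second condition in \eqref{eq:test} thus has conditional probability $\alpha$, by Lemma \ref{lem:lik}(i) and \eqref{eq:split}. So the test is stepwise, and $P(\cR_\tau)\le\alpha$ when $b=0$. If $a=0$, then $P(\cR_\tau)\le P(\cR_a)=\alpha$.

Now let $ab\ne0$. Changing the sign of $X$ or $Y$ preserves $\cR_\tau$, $\cE$ and $abd$, so assume $a,b>0$. Given $(\bM,T)$, the density of $u$ is proportional to $e^{\kappa u}f(u)$ with $\kappa>0$. The conditional probability that $u<-h(-\tilde s)$ is therefore at most its null value, which is at most $\alpha$. With $t^*$ the critical value for $|t_a|$, and using $h>0$, we get
\[
P(\cR_\tau\setminus\cE)\le P(t_a<-t^*)+\alpha P(t_a>t^*).
\]
The noncentral $t$ family has monotone likelihood ratio (Lehmann and Romano, 2005, Chapter 6). So $P(t_a<-t^*\mid t_a\le t^*)$ is at most its value at $a=0$, namely $(\alpha/2)/(1-\alpha/2)\le\alpha$. The displayed bound is then at most $\alpha P(t_a\le t^*)+\alpha P(t_a>t^*)=\alpha$.

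\subsection{Proof of Theorem \ref{thm:comp}}

As above, assume $a,b>0$, so that $d\ge0$. Fix $\bM\in\cR_a$ with $m_2>0$. When $y_2>0$, the tilt $t=\tilde s$ satisfies $0<t\le s$, and
\begin{equation}\label{eq:eta}
\eta\ge\kappa s\ge\kappa t>0 .
\end{equation}
Put $I_+=(h(t),h(0)]$ and $I_-=(h(0),h(-t)]$. By Lemma \ref{lem:h} and \eqref{eq:split}, these intervals have the same positive mass under $f$.

Relative to $\cR_0$, the tilted test adds $u\in I_+$ and removes $u\in-I_-$. Reversing the sign of $y_2$ preserves $P_0$ and reverses the signs of $\tilde s$ and $\eta$. At the reversed point the test adds $u\in-I_+$ and removes $u\in I_-$. Pair the two points and apply Lemma \ref{lem:lik}. The conditional gain in correctly signed rejections is
\begin{equation}\label{eq:g1}
K\,E_0\Big[1_{\{y_2>0\}}\Big\{\int_{I_+}e^{\kappa u+\eta}f(u)\,du-\int_{I_-}e^{\kappa u-\eta}f(u)\,du\Big\}\Big].
\end{equation}
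The conditional gain in all rejections is the same expression with each exponential replaced by twice the hyperbolic cosine.

Let $A=\kappa h(t)+\eta$. On $I_+$ we have $\kappa u+\eta>A$. On $I_-$, \eqref{eq:eta} gives
\[
-A<\kappa u-\eta\le\kappa h(t)+2\kappa t-\eta\le A .
\]
The intervals have equal mass, so both gains are strictly positive.

Neither $\cR_\tau\cap\cE$ nor $\cR_0\cap\cE$ occurs for any other $\bM$, so averaging \eqref{eq:g1} proves the first claim. The event $m_2<0$ has probability $\Phi(-ax_2/\sigma_M)$, which gives \eqref{eq:undirected}.

\subsection{Proof of Theorem \ref{thm:half}}

Suppose that $b=0$. On $\cR_+$, the estimate $\hat c=\hat a\hat b+\hat d$ has the sign of $\hat a\hat b$, so $t_b$ has the sign of $\hat a\hat c$. By Lemma \ref{lem:lik}(i), $t_b$ is symmetric and independent of $(\hat a,\hat c)$. The probability that it has this sign and that $p_b<2\alpha$ is $\alpha$.

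Suppose that $a=0$. Condition on $(|m_2|,m_3)$, which determines $p_a$. The two signs of $m_2$ remain equally likely. Given the sign, $(\hat b,\hat d)$ is normal with mean $(b,d)$ and
\[
\mathrm{Var}(\hat b)=\frac{\sigma_Y^2}{m_3^2},\qquad
\mathrm{Var}(\hat d)=\frac{\sigma_Y^2(m_2^2+m_3^2)}{m_3^2x_2^2},\qquad
\mathrm{cov}(\hat b,\hat d)=-\frac{\sigma_Y^2m_2}{m_3^2x_2}.
\]
Only the covariance depends on the sign. By Slepian's (1962) inequality, for fixed normal marginals, both $P(\hat b>0,\hat d>0)$ and $P(\hat b<0,\hat d<0)$ are nondecreasing in the covariance.

Let $q_+$ and $q_-$ be the conditional probabilities of $\hat b\hat d>0$ for $m_2>0$ and $m_2<0$. Then $q_+\le q_-$, and $\hat a\hat b\hat d>0$ has conditional probability $(q_++1-q_-)/2\le1/2$. Hence $P(\cR_+)\le P(p_a<2\alpha)/2=\alpha$.

\subsection{Proof of Theorem \ref{thm:blind}}

\textit{Part (i).} We have
\[
y_3=bm_3+\sigma_YN_1,\qquad y_2=cx_2+b(m_2-ax_2)+\sigma_YN_2,
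\]
with $N_1,N_2$ independent standard normal variables. Along \eqref{eq:local}, $m_2-ax_2=O_p(1)$, $m_3/\sqrt n\to\sigma_M$ and $w/\sqrt n\to\sigma_Y$ in probability. So $\sqrt n(u,s)$ converges in law to $(U,S)$. Also $G(x/\sqrt n)\to\Phi(-x)$ uniformly in $x$. Therefore $p^*$ converges in law to its normal analogue, which has no atom at $\alpha$. Since $P(\cR_a)\to1$, we get $P(\cR_\tau)\to\Pi_\tau(\mu,\lambda)$.

Assume $\mu>0$ by symmetry. Relative to $\mu=0$, the density of $(U,S)$ is proportional to $\exp(\mu U+\lambda\mu S)$. For $\lambda\ge1$, condition \eqref{eq:eta} holds on $\{S>0\}$ with $\kappa=\mu$ and $\eta=\lambda\mu S$. The proof of Theorem \ref{thm:comp}, with the normal density in place of $f$, then gives $\Pi_\tau>\pi_2$.

If $\lambda\to\infty$ or $r\to\infty$, then $S\to\infty$ in probability. So $H(-S)\to\infty$ and $H(S)\to z_\alpha$, and $\Pi_\infty\to\pi_1$.

\medskip\noindent\textit{An identity.} Consider any sequence of parameters with $\mu_n=\sqrt n\,b\sigma_M/\sigma_Y\to\mu\in\mathbb R$. Here $a$ and the variances may vary with $n$. Let $Q_b$ be the law in which $M$ follows \eqref{eq:M} and $Y=b\varepsilon_M+\varepsilon_Y$. Up to a shift of $Y$, which invariant tests ignore, this is the model with $c=0$.

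Under $Q_0$, the variable $Z_n=\beps_M^T\bY/(\sigma_Y\|\beps_M\|)$ is standard normal, and
\[
\frac{dQ_b}{dQ_0}=\exp\Big(\frac{b\|\beps_M\|}{\sigma_Y}Z_n-\frac{b^2\|\beps_M\|^2}{2\sigma_Y^2}\Big)
=e^{\mu Z_n-\mu^2/2}+o_p(1).
\]
The remainder has mean zero, and its negative part is bounded by $e^{\mu Z_n-\mu^2/2}$, whose law is fixed. So the remainder tends to zero in $L^1(Q_0)$.

An invariant test $\varphi_n$ has equal power at $Q_b$ and $Q_{-b}$. That power is therefore $e^{-\mu^2/2}E_{Q_0}(\varphi_n\cosh\mu Z_n)+o(1)$. With $z=z_{\alpha/2}$ and $\chi_n=1_{\{|Z_n|>z\}}$, it follows that
\begin{equation}\label{eq:id}
\begin{split}
e^{\mu^2/2}\{\pi_2(\mu)-E_{Q_b}\varphi_n\}
={}&E_{Q_0}\big(|\chi_n-\varphi_n|\,|\cosh\mu Z_n-\cosh\mu z|\big)\\
&+(\alpha-E_{Q_0}\varphi_n)\cosh\mu z+o(1).
\end{split}
\end{equation}

\medskip\noindent\textit{Part (ii).} The power of a blind test does not depend on $d$, so it equals $E_{Q_b}\psi_n$. Now apply \eqref{eq:id}.

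\medskip\noindent\textit{Part (iii).} Put $\delta=|a|x_2/\sigma_M$, and define
\[
\hat\rho=\frac{|m_2|}{(m_2^2+m_3^2)^{1/2}},\qquad
\rho_n=\frac{\delta}{(\delta^2+n)^{1/2}},\qquad
g_n(x)=\min\{1,(n^{1/4}x-1)_+\}.
\]
Let $\psi_n^*=\{1-g_n(\hat\rho)\}\psi_n+g_n(\hat\rho)1_{\cR_\tau}$.

The expected distance from $(|m_2|,m_3)/\sigma_M$ to $(\delta,\sqrt n)$ is bounded by an absolute constant. Normalizing both vectors gives $E|\hat\rho-\rho_n|=O(n^{-1/2})$ uniformly in the parameters. Since $g_n$ has Lipschitz constant $n^{1/4}$,
\[
E\psi_n^*=\{1-g_n(\rho_n)\}E\psi_n+g_n(\rho_n)P(\cR_\tau)+O(n^{-1/4})
\]
uniformly. The size condition follows from Theorem \ref{thm:valid}. Along \eqref{eq:local}, $g_n(\rho_n)=1$ eventually, which gives the limiting power.

It remains to show that $\liminf\{P(\cR_\tau)-E\psi_n\}\ge0$ along any sequence with $ab\ne0$, $abd\ge0$ and $g_n(\rho_n)>0$. Such a sequence has $\delta>n^{1/4}$, so $P(\cR_a)\to1$. Passing to a subsequence, assume $\mu_n\to\mu\in[-\infty,\infty]$, and set $\pi_2(\pm\infty)=1$. Then $P(\cR_0)\to\pi_2(\mu)$, and \eqref{eq:undirected} gives $\liminf P(\cR_\tau)\ge\pi_2(\mu)$. On the other hand, $\limsup E\psi_n\le\pi_2(\mu)$, by \eqref{eq:id} if $\mu$ is finite and trivially otherwise.

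\medskip\noindent\textit{Part (iv).} Suppose that, along a subsequence, the power at $(\mu',0)$ has a limit of at least $\pi_2(\mu')$. Apply \eqref{eq:id} with $\mu'$. Its first term must tend to zero. Since $Z_n$ is standard normal, $E_{Q_0}|\chi_n-\varphi_n|\to0$.

At $(\mu,\lambda)$ we may shift $Y$ so that $\bY=cx_2\be_2+b\beps_M+\beps_Y$. Given $\bM$, this is a Gaussian shift of norm $O_p(1)$, so these laws are contiguous to $Q_0$. Under them $Z_n$ converges in law to $N(\mu,1)$. Hence $E\varphi_n=E\chi_n+o(1)\to\pi_2(\mu)$ along the subsequence, a contradiction.

\subsection{Proof of Theorem \ref{thm:np}}

Put $e=P(X=1\mid C)$, $q=E(Y\mid X=1,M,C)$ and $q_x=E(q\mid X=x,C)$. Let $\omega$ be the ratio of the density of $M$ given $(X=0,C)$ to its density given $(X=1,C)$. Up to centering constants, the efficient influence functions of $EY(1,M(1))$ and $EY(1,M(0))$ are
\[
\frac Xe(Y-q_1)+q_1\qquad\text{and}\qquad
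\frac{X\omega}{e}(Y-q)+\frac{1-X}{1-e}(q-q_0)+q_0
\]
(Tchetgen Tchetgen and Shpitser, 2012). Under $P$ we have $q=q_0=q_1$, so the influence function of $\hat\theta$ is
\[
D=\frac Xe(1-\omega)(Y-q_1).
\]
Conditional independence and $E(\omega\mid X=1,C)=1$ give $E(D\mid C,X,Y)=0$. The efficient influence function of $c$ is a function of $(C,X,Y)$, so it is uncorrelated with $D$. By Le Cam's third lemma, under $P_n$,
\[
\sqrt n\,\big(\{\hat\theta-\theta(P_n)\}/\sigma_\theta,\ \{\hat c-c(P_n)\}/\sigma_c\big)
\]
converges in law to $N(0,I_2)$. The variance estimates remain consistent by contiguity.

Suppose that $c(P)=0$. Then $\sqrt n\,c(P_n)$ converges, and $(U_n,S_n)$ tends to a pair of independent normal variables. If $\mu=0$, the limiting rejection probability is $\alpha$ given the second variable. In case (ii), $\sqrt n\,c(P_n)\to\lambda\mu\sigma_\theta$ for some $\lambda\ge1$. The limit pair is then $(U,S)$ with $r=\sigma_\theta/\sigma_c$, and Theorem \ref{thm:blind}(i) applies.

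Suppose that $c(P)>0$; the negative case is symmetric. Then $S_n\to\infty$, and the limiting test rejects when $U>H(\tau)$ or $U<-H(-\tau)$, where $H(\infty)=z_\alpha$ and $H(-\infty)=\infty$. This test has level $\alpha$. In case (ii) we have $\mu>0$. Relative to the two-sided test, it moves positive null mass from the lower tail to the upper tail, where the likelihood ratio is larger. So its power exceeds $\pi_2(\mu)$, and equals $\pi_1(\mu)$ if $\tau=\infty$.

\subsection{Proof of Theorem \ref{thm:multi}}

Now $\bY$ is an $n\times k$ matrix and $y_j=\bY^T\be_j\in\mathbb R^k$. Let $W$ be the residual cross-product matrix from regressing $Y$ on $X$. Put
\[
T=(y_1,y_2,W),\qquad u=W^{-1/2}y_3,\qquad v=W^{-1/2}y_2,\qquad s=(m_2/m_3)v.
\]
The centered cross-product matrix of $\bY$ is $W+y_2y_2^T$, so
\begin{equation}\label{eq:R2}
R^2=\frac{m_3^2}{m_2^2+m_3^2}\,J,\qquad J=(u+s)^T(I+vv^T)^{-1}(u+s).
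\end{equation}

Condition on $\bM$. Under $b=0$, the statistic $T$ is complete and sufficient. By the polar decomposition of the residual matrix, $u$ is independent of $T$ and is distributed as $k$ coordinates of a uniform unit vector in $\mathbb R^{n-2}$. As $n\ge k+3$, it has a spherically symmetric density. So the conditional law of $R^2$ is continuous and depends on $T$ only through the invariant $\|v\|$. Hence $\cR^{(k)}$ is invariant and stepwise. As in Lemma \ref{lem:lik}(i), every stepwise test has null conditional rejection probability at most $\alpha1_{\cR_a}$ given $T$.

\medskip\noindent\textit{Part (i).} By invariance, take $\Sigma=I$ and work with the centered $\bM$ and $\bY$. When $d=0$, the likelihood ratio relative to the law $P_0$ with $b=d=0$ is $K\exp(\bM^T\bY b)$.

Under $P_0$, write $\bY=F\Omega^{1/2}$, where $\Omega=\bY^T\bY$. The orthonormal frame $F$ is uniform and independent of $\Omega$. Replacing $F$ by $FO$, with $O$ an independent uniform orthogonal $k\times k$ matrix, changes neither $P_0$ nor the value of an invariant test $\varphi$. That value depends on $\bY$ only through $F$. Since $\|F^T\bM\|^2=\|\bM\|^2R^2$, averaging over $O$ and $\Omega$ gives
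\[
E(\varphi\mid\bM)=K\,E_0\{\varphi\Lambda(R^2)\},\qquad
\Lambda(x)=E\cosh\big(\sqrt x\,\|\bM\|\,\|\Omega^{1/2}b\|\,\xi\big).
\]
Here $\xi$ is one coordinate of an independent uniform unit vector in $\mathbb R^k$, so $\Lambda$ is strictly increasing.

Inequality \eqref{eq:np} now holds with $\varphi^*=1_{\cR^{(k)}}$, $L=\Lambda(R^2)$, and $L^*$ the value of $\Lambda$ at the conditional quantile. Integrating as in Section 4 proves (i).

\medskip\noindent\textit{Part (ii).} Take $\Sigma=I$ and fix $k$. As in Theorem \ref{thm:blind}(i), $v\to0$ in probability, and $\sqrt n(u,s)$ tends in law to independent $U\sim N(\mu,I_k)$ and $S\sim N(r^2\mu,r^2I_k)$. So $nJ$ tends in law to $\|U+S\|^2$.

Whenever $v\to0$ and $\sqrt n\,s\to s_0$, the conditional null law of $nJ$ tends to the noncentral law $\chi^2_k(\|s_0\|^2)$, and so do its quantiles. Write $U=\mu+Z$. The power therefore tends to the probability that $\|U+S\|^2$ exceeds the upper $\alpha$-quantile of $\|Z+S\|^2$ given $S$.

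Now let $k\to\infty$, so that $\|S\|^2/k\to r^2$ in probability. Given $S$, the variable $\|Z+S\|^2$ is asymptotically normal with variance
\[
2k+4\|S\|^2=2k(1+2r^2)\{1+o_p(1)\}.
\]
Also,
\[
\|U+S\|^2-\|Z+S\|^2=\|\mu\|^2+2\mu^T(S+Z)=(1+2r^2)\gamma\sqrt{2k}+O_p(k^{1/4}).
\]
The standardized shift tends to $\gamma\sqrt{1+2r^2}$, which gives the stated power.

For blind tests, repeat the derivation of \eqref{eq:id} with $Z_n=\bY^T\beps_M/\|\beps_M\|$, which is $N(0,I_k)$ under $Q_0$. Invariance lets us average $\exp(\mu^TZ_n-\|\mu\|^2/2)$ over rotations of $\mu$, and the average is increasing in $\|Z_n\|$. By the Neyman--Pearson lemma, the limiting power is at most that of the level-$\alpha$ $\chi_k^2$ test at noncentrality $\gamma\sqrt{2k}$. This tends to $\Phi(\gamma-z_\alpha)$ as $k\to\infty$.

\end{document}
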